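\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Boltzmann mean-field games for knowledge growth on long horizons: existence and loss of uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Lucas--Moll Boltzmann mean-field game for knowledge growth with a learning kernel $k$ and a general utility. Burger, Kanzler and Wolfram proved that it is well posed on short time intervals. We show that a solution exists on every finite horizon $T$ if the kernel is bounded, the learning rate $\alpha$ is increasing and strictly concave, and the utility is increasing and concave with finite initial mean of its positive part. The logarithmic utility is included. The infinite horizon is covered under a moment and discount condition. If the kernel does not increase with the knowledge gap, the solution is unique whenever $6\,\alpha(1)\sup k\cdot(e^{rT}-1)/r\le1$, where $r$ is the discount rate.

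A restriction of this kind is necessary. For power-law learning rates and fixed $rT$, there are smooth initial densities with at least three equilibria as soon as $\alpha(1)\sup k\cdot T$ is large. This happens for the exponential kernel with linear, isoelastic or logarithmic utility, and for the constant kernel with a suitably chosen concave utility.
\end{abstract}

\section{Introduction}

This paper is concerned with the growth model of Lucas and Moll \cite{LM}, in which agents divide their time between producing and searching for better informed partners. The distribution of knowledge solves a Boltzmann type equation forward in time, and the best division of time is found from a backward Hamilton--Jacobi--Bellman equation. Burger, Lorz and Wolfram analysed this Boltzmann mean-field game for a constant kernel and linear utility. They proved local in time well-posedness \cite[Theorem 3.12]{BLW} and constructed balanced growth paths \cite{BLW2}. Burger, Kanzler and Wolfram extended local well-posedness to non-constant kernels and non-negative concave utilities \cite[Theorem 15]{BKW}. For the variant with diffusion, travelling waves were obtained in \cite{PRV,PR} and a long time regime was described in \cite{BNRR}. We know of no earlier result that decides whether the smallness of the horizon in \cite{BLW,BKW} is needed.

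In mean-field game theory one commonly obtains existence from Schauder's theorem and uniqueness from monotonicity or smallness, see \cite{LL}, and \cite{KLY} for jump processes with regular coefficients. Games with several equilibria on long horizons can be found in \cite{BF,CDFP}. There the multiplicity is produced by the way the cost depends on the distribution. Here the payoff of an agent does not involve the distribution at all, so any multiplicity has to come from the meetings.

\subsection{The Boltzmann mean-field game}

Let $f(z,t)$ be the density of agents with knowledge $z>0$ and $V(z,t)$ their value function. An agent at level $z$ who searches during a fraction $s$ of the time earns $U((1-s)z)$ and jumps to a level $y>z$ at rate $\alpha(s)k(y,z)f(y,t)\md y$. We define the \emph{benefit from search} and the Hamiltonian by
\[
B[f,V](z,t)=\int_z^\infty\big(V(y,t)-V(z,t)\big)k(y,z)f(y,t)\md y,\qquad
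H(z,B)=\max_{s\in[0,1]}\big[U((1-s)z)+\alpha(s)B\big].
\]
Let $S(z,B)$ be the maximiser and $A(z,B)=\alpha(S(z,B))$. For a discount rate $r\ge0$ the system of \cite{BKW} reads
\begin{subequations}\label{bmfg}
\begin{align}
\pa_tf(z,t)&=f(z,t)\int_0^za(y,t)k(z,y)f(y,t)\md y-a(z,t)f(z,t)\int_z^\infty k(y,z)f(y,t)\md y,\label{bo}\\
-\pa_tV+rV&=H(z,B[f,V]),\label{hjb}\\
a&=A(z,B[f,V]),\qquad f(\cdot,0)=f_I,\qquad V(\cdot,T)=0.
\end{align}
\end{subequations}
The model kernels of \cite{BKW} are the polynomial kernel $\delta+(1-\delta)(z/y)^\kappa$ and the exponential kernel $\mu e^{-\kappa|y-z|}$. The model utilities are
\begin{equation}\label{iso}
U(z)=\frac{z^{1-\zeta}}{1-\zeta}\quad(0\le\zeta<1),\qquad U(z)=\ln z\quad(\zeta=1).
\end{equation}

\subsection{Our contribution}

Write $\bar\alpha=\alpha(1)$, $k\le\bar k$, $\nu=\bar\alpha\bar k$ and $T_r=(e^{rT}-1)/r$, with $T_0=T$. Under the assumptions of Section \ref{s:ass} we prove the following.
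\begin{itemize}[nosep]
\item A solution of \eqref{bmfg} \emph{exists for every finite $T$}, see Theorem \ref{t:ex}. No regularity or monotonicity of $k$ is needed. The logarithmic utility, which is excluded from \cite[Theorem 15]{BKW}, is allowed.
\item A solution \emph{exists for $T=\infty$} if $\int U_+^pf_I<\infty$ and $r>\nu/p$ for some $p\ge1$, see Theorem \ref{t:inf}.
\item For monotone kernels, which include those of \cite{BKW}, the solution is \emph{unique if $6\nu T_r\le1$}, see Theorem \ref{t:un}. This condition involves neither $f_I$, nor $U$, nor the shape of $\alpha$. The contraction argument of \cite{BKW} uses that $B\mapsto A(z,B)$ is Lipschitz, which fails for $\alpha(s)=\alpha_0s^n$ with $n<1/2$. We compare solutions by a shift in time instead.
\item \emph{Uniqueness fails on long horizons}, see Theorem \ref{t:non}. Let $\alpha(s)=\alpha_0s^n$ with $0<n<1$, and fix $rT$. If $\nu T$ is large, some $f_I\in C_c^\infty$ admits at least three solutions. This holds for each exponential kernel with each utility \eqref{iso}. It also holds for a constant kernel with a smooth concave utility that depends on the parameters. So for fixed $rT$ the uniqueness condition is optimal up to a constant factor.
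\end{itemize}
We do not decide whether uniqueness holds on long horizons when the kernel is constant and the utility is linear.

Section \ref{s:an} treats the two equations separately and then the coupled system. Section \ref{s:non} contains the construction of multiple equilibria.

\subsection{Notation and assumptions}\label{s:ass}

\begin{assumption}[Kernel]
$k$ is a Borel function on $\{0<z<y\}$ with values in $[0,\bar k]$. We call $k$ \emph{monotone} if each $z\mapsto k(y,z)$ is non-decreasing. Monotonicity is assumed only where stated.
\end{assumption}
\begin{assumption}[Utility]
$U:(0,\infty)\to\R$ is concave and strictly increasing, and $U(0):=U(0+)\in[-\infty,\infty)$.
\end{assumption}
\begin{assumption}[Learning rate]
$\alpha$ is continuous, strictly increasing and strictly concave on $[0,1]$, with $\alpha(0)=0$.
\end{assumption}
\begin{assumption}[Initial datum]
$f_I$ is a probability density on $(0,\infty)$ with $\int U_+f_I\md z<\infty$.
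\end{assumption}

We put $W=1+|U|$, $\omega(u)=\int_0^ue^{-rv}\md v$ and $w(t)=\omega(T-t)$. A \emph{solution} of \eqref{bmfg} consists of $f\in C([0,T];L^1)$ and a Borel function $V$ with $|V(z,t)|\le CW(z)$, which satisfy the equations integrated in time, \eqref{hjb} for every $z>0$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Analysis of the Boltzmann mean-field game}\label{s:an}

\subsection{The Boltzmann equation for a given rate}

\begin{lemma}\label{l:bo}
Let $a$ be a Borel function with values in $[0,\bar\alpha]$. Then \eqref{bo} has a unique solution $f\in C([0,T];L^1)$ with $f(0)=f_I$. It consists of probability densities, and $f=f_Ie^\vp$, where $\vp(z,0)=0$ and
\begin{equation}\label{phi}
\pa_t\vp(z,t)=\int_0^za(y,t)k(z,y)f(y,t)\md y-a(z,t)\int_z^\infty k(y,z)f(y,t)\md y\in[-\nu,\nu].
\end{equation}
If $\tilde f$ is the solution for $\tilde a$ and $\tilde f_I$, then
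\begin{equation}\label{st1}
\sup_t\|f-\tilde f\|_{L^1}\le e^{2\nu T}\Big(\|f_I-\tilde f_I\|_{L^1}+2\bar k\int_0^T\!\!\int_0^\infty|a-\tilde a|f\md z\md t\Big).
\end{equation}
If moreover $\tilde f_I=f_I$, then $\Gamma:=\sup_{z,t}|\vp-\tilde\vp|\le2\nu T$ satisfies
\begin{equation}\label{st2}
\Gamma\le\bar ke^{\nu T}\sup_z\int_0^T|a-\tilde a|(z,t)\md t+\nu T\,\Gamma.
\end{equation}
\end{lemma}
\begin{proof}
Existence and uniqueness are obtained as in \cite[Theorem 2]{BKW}. The right-hand side of \eqref{bo} is locally Lipschitz on $L^1$ and has integral zero. It is a multiple of $f(z,t)$, which gives $f=f_Ie^\vp\ge0$. So the $L^1$ norm is conserved, the solution is global, and both terms in \eqref{phi} lie in $[0,\nu]$.

The right-hand sides for $f$ and $\tilde f$ differ in $L^1$ by at most $2\bar k\int|a-\tilde a|f\md z+2\nu\|f-\tilde f\|_{L^1}$, and Gronwall's lemma gives \eqref{st1}. Next,
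\[
|\pa_t(\vp-\tilde\vp)(z,t)|\le\bar k\int_0^z|a-\tilde a|f\md y+\bar k|a-\tilde a|(z,t)\int_z^\infty f\md y+\nu\|f-\tilde f\|_{L^1}.
\]
Integrating in time and using $f\le e^{\nu T}f_I$ and $|f-\tilde f|\le\Gamma(f+\tilde f)/2$ we get \eqref{st2}.
\end{proof}

Fix a function $f_*\ge e^{\nu T}f_I$ with $\int(1+U_+)f_*\md z<\infty$. Let $\K\subset C([0,T];L^1)$ be the set of curves of probability densities with
\[
f(t)\le f_*,\qquad|f(t)-f(t')|\le\nu|t-t'|f_*.
\]
This set is closed, bounded and convex, and it contains the solutions from Lemma \ref{l:bo}. We write $f_j\rightharpoonup f$ if $f_j(t)\to f(t)$ weakly in $L^1$ for every $t$. By the Dunford--Pettis theorem and a diagonal argument, every sequence in $\K$ has a subsequence that converges in this sense to an element of $\K$.

\subsection{The Hamilton--Jacobi--Bellman equation for a given density}

\paragraph{The optimisation problem:}
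\begin{lemma}\label{l:H}
The maximiser $S(z,B)$ is unique, and it vanishes for $B\le0$. The functions $H$ and $A$ are continuous on $(0,\infty)\times\R$. The function $H$ is non-decreasing in $z$ and convex in $B$, with $\pa_BH=A\in[0,\bar\alpha]$. In particular $A$ is non-decreasing in $B$, and $h:=H-U$ satisfies $0\le h(z,B)\le A(z,B)B_+$.
\end{lemma}
\begin{proof}
The objective is continuous in $(s,z,B)$ with values in $[-\infty,\infty)$, and non-decreasing in $z$. As a function of $s$ it is strictly concave for $B>0$ and strictly decreasing for $B\le0$. So the maximiser is unique, and therefore continuous. Finally $H(z,\cdot)$ is a maximum of affine functions with the continuous subgradient $A(z,\cdot)$.
\end{proof}

\paragraph{Existence and continuous dependence:}
For $y>z$ we have $U_-(y)\le U_-(z)$. Hence, for all $f\in\K$,
\begin{equation}\label{Bbd}
\int_z^\infty Wf\md y\le CW(z),\qquad|B[f,E](z,t)|\le CW(z)\sup_y\frac{|E(y,t)|}{W(y)}.
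\end{equation}

\begin{theorem}\label{t:hjb}
For $f\in\K$, equation \eqref{hjb} has a unique solution with $V(\cdot,T)=0$ and $|V|\le CW$. The constant depends only on $\nu$, $T$ and $\int U_+f_*$. With $B=B[f,V]$,
\begin{equation}\label{Sig}
\Sigma(z,t):=V(z,t)-w(t)U(z)=\int_t^Te^{-r(\tau-t)}h(z,B(z,\tau))\md\tau
\end{equation}
is non-negative, and bounded on $[z_0,\infty)\times[0,T]$ for each $z_0>0$. If $f_j\rightharpoonup f$ in $\K$, then $V_j\to V$ and $B[f_j,V_j]\to B$ pointwise.
\end{theorem}
\begin{proof}
Set $V^0=0$ and $V^{i+1}(z,t)=\int_t^Te^{-r(\tau-t)}H(z,B[f,V^i](z,\tau))\md\tau$. By Lemma \ref{l:H} and \eqref{Bbd}, $|V^{i+1}-V^i|\le TW(CT)^i/i!$ uniformly in $f\in\K$. This gives existence, and the same estimate gives uniqueness. Since $V\ge wU$, we have $B\le\bar k\int V_+f\md y+\bar kTU_-(z_0)$ for $z\ge z_0$, which bounds $\Sigma$.

For the last claim we use the following fact:
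\begin{equation}\label{weak}
f_j\rightharpoonup f,\quad E_j\to E\text{ pointwise},\quad|E_j|\le CW\quad\Longrightarrow\quad B[f_j,E_j]\to B[f,E]\text{ pointwise}.
\end{equation}
Indeed, $B[f_j,E_j-E]\to0$ by dominated convergence. Also $B[f_j,E]\to B[f,E]$, because on $(z,\infty)$ the function $(E(\cdot,t)-E(z,t))k(\cdot,z)$ can be approximated in $L^1(f_*\md y)$ by bounded functions. By \eqref{weak} and induction, $V_j^i\to V^i$ pointwise for each $i$. The iteration converges uniformly in $j$, so $V_j\to V$, and \eqref{weak} applies once more.
\end{proof}

\paragraph{Comparison and monotonicity in $z$:}
Sub- and supersolutions of \eqref{hjb} are defined by replacing $=$ with $\le$ and $\ge$. They are required to be absolutely continuous in $t$ and bounded in modulus by $CW$.

\begin{lemma}\label{l:cp}
Let $f\in\K$. A subsolution that lies below a supersolution at time $T$ does so on $[0,T]$.
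\end{lemma}
\begin{proof}
Let $E$ be the subsolution minus the supersolution. Where $E>0$, we have
\[
-\pa_tE\le\bar\alpha B[f,E]_+\le\nu\int_z^\infty E_+f\md y.
\]
By \eqref{Bbd}, $e(t)=\sup_zE_+(z,t)/W(z)$ satisfies $e(t)\le C\int_t^Te$. Hence $e=0$.
\end{proof}

The next statement is \cite[Theorem 10]{BKW} for $C^1$ kernels. The proof below uses no derivatives in $z$.

\begin{lemma}\label{l:mon}
If $k$ is monotone, the solution $V$ from Theorem \ref{t:hjb} is non-decreasing in $z$. In particular $B\ge0$.
\end{lemma}
\begin{proof}
Fix $z_0>0$ and let $\Omega(t)=\sup_{z_0\le z<z'}(V(z,t)-V(z',t))_+$. This is bounded, since $V(z,t)-V(z',t)\le\Sigma(z,t)$. At a time when $V(z)>V(z')$,
\begin{align*}
B(z)-B(z')&=\int_z^{z'}(V(y)-V(z))k(y,z)f\md y+\int_{z'}^\infty(V(z')-V(z))k(y,z)f\md y\\
&\quad+\int_{z'}^\infty(V(z')-V(y))\big(k(y,z')-k(y,z)\big)f\md y\le\bar k\,\Omega.
\end{align*}
For the first integral we used $V(y)-V(z)\le V(y)-V(z')\le\Omega$. As $H$ is non-decreasing in $z$, it follows that $-\pa_t(V(z)-V(z'))\le\nu\Omega$ at such times. So $\Omega(t)\le\nu\int_t^T\Omega$, and $\Omega=0$.
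\end{proof}

\paragraph{A shift in time:}
We now show that a relative change of the density moves the benefit from search by no more than a shift in time. The comparison with a rescaled copy of the solution is in the spirit of B\'enilan and Crandall \cite{BC}.

\begin{lemma}\label{l:shift}
Let $k$ be monotone and $3\nu T_r<1$. Let $f=f_Ie^\vp$ and $\tilde f=f_Ie^{\tilde\vp}$ be as in Lemma \ref{l:bo}, with $\Gamma=\sup|\vp-\tilde\vp|$. Let $B,\tilde B$ be the benefits given by Theorem \ref{t:hjb}, extended by zero for $t>T$. Then $B(z,\cdot)$ is non-increasing, and
\[
\tilde B(z,t)\ge B(z,t+d),\qquad d=\frac{T_r\,\Gamma}{1-3\nu T_r}.
\]
\end{lemma}
\begin{proof}
Let $\sigma_l(t)$ be the flow of $\pa_l\sigma=w(\sigma)$ with $\sigma_0(t)=t$. It maps $[0,T)$ into itself for $l\ge0$. Choose $\lambda\ge\Gamma/(1-3\nu T_r)$ and put
\[
l=\lambda e^{rT},\qquad\sigma=\sigma_l(t),\qquad Q(t)=w(t)/w(\sigma).
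\]
Since $w'=rw-1=-e^{-r(T-t)}$ and $e^{rT}w(0)=T_r$, we have
\[
0\le\sigma-t\le\lambda T_r,\qquad e^\lambda\le Q\le e^l,\qquad\pa_t\sigma=1/Q,\qquad Q'=r(Q-1).
\]
By the last two identities, $\hat V(z,t)=Q(t)V(z,\sigma)$ satisfies $-\pa_t\hat V+r\hat V=H(z,B(z,\sigma))$, and $\hat V(\cdot,T)=0$. By \eqref{phi},
\begin{equation}\label{ff}
e^{\Gamma+\lambda\nu T_r}\tilde f(y,t)\ge f(y,\sigma),
\end{equation}
so $Q(t)\tilde f(y,t)\ge f(y,\sigma)$. As $V$ is non-decreasing in $z$, this gives $B[\tilde f,\hat V](z,t)\ge B(z,\sigma)$. Thus $\hat V$ is a subsolution for the density $\tilde f$, and Lemma \ref{l:cp} yields
\[
R(z,t):=\tilde V(z,t)-Q(t)V(z,\sigma)=\tilde\Sigma(z,t)-Q(t)\Sigma(z,\sigma)\ge0.
\]
The same inequality with $f$ and $\tilde f$ exchanged, taken at time $\sigma$, gives $\Sigma(z,\sigma)\ge\tilde\Sigma(z,\sigma_{2l}(t))$. With \eqref{Sig} we conclude
\[
R(z,t)\le\tilde\Sigma(z,t)-\tilde\Sigma(z,\sigma_{2l}(t))\le2\lambda T_r\bar\alpha\max_{[t,T]}\tilde B(z,\cdot).
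\]
Now we use \eqref{ff}, the monotonicity of $\tilde V$, and both bounds on $R$:
\begin{align}
e^{\Gamma+\lambda\nu T_r}\tilde B(z,t)&\ge\int_z^\infty\big(\tilde V(y,t)-\tilde V(z,t)\big)k(y,z)f(y,\sigma)\md y\notag\\
&\ge e^\lambda B(z,\sigma)-2\lambda\nu T_r\max_{[t,T]}\tilde B(z,\cdot).\label{key}
\end{align}

First take $\tilde f=f$, so that every $\lambda>0$ is allowed. The function $B(z,\cdot)$ is continuous, non-negative and zero at $T$. Suppose that its maximum over some interval $[t_0,T]$ exceeds $B(z,t_0)$. The maximum is then positive and attained at some $t_1\in(t_0,T)$. For small $\lambda$ there is $t>t_0$ with $\sigma_l(t)=t_1$, and \eqref{key} gives $e^{\lambda\nu T_r}\ge e^\lambda-2\lambda\nu T_r$. Letting $\lambda\to0$ contradicts $3\nu T_r<1$. Hence $B(z,\cdot)$ is non-increasing, and so is $\tilde B(z,\cdot)$.

In the general case \eqref{key} therefore implies $e^{\Gamma+3\lambda\nu T_r}\tilde B(z,t)\ge e^\lambda B(z,\sigma)$. For $\lambda=\Gamma/(1-3\nu T_r)$ the two exponents agree, and $\sigma\le t+d$.
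\end{proof}

\subsection{The coupled system}

For $g\in\K$ let $V$ solve \eqref{hjb} with density $g$, and put $a=A(z,B[g,V])$. Let $\F(f_I,g)\in\K$ be the solution of \eqref{bo} with this rate. The solutions of \eqref{bmfg} correspond exactly to the fixed points of $\F(f_I,\cdot)$.

\begin{lemma}\label{l:F}
Let $g_j\rightharpoonup g$ in $\K$ and $f_{I,j}\to f_I$ in $L^1$, with $e^{\nu T}f_{I,j}\le f_*$. Then $\F(f_{I,j},g_j)\to\F(f_I,g)$ in $C([0,T];L^1)$.
\end{lemma}
\begin{proof}
By Theorem \ref{t:hjb} and the continuity of $A$, the rates converge pointwise. Apply \eqref{st1} and dominated convergence.
\end{proof}

\begin{theorem}[Existence]\label{t:ex}
Under Assumptions 1--4, system \eqref{bmfg} has a solution for every $T<\infty$ and $r\ge0$.
\end{theorem}
\begin{proof}
By Lemma \ref{l:F} and the weak compactness of $\K$, the map $\F(f_I,\cdot):\K\to\K$ is continuous with relatively compact range in $C([0,T];L^1)$. Schauder's theorem provides a fixed point.
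\end{proof}

Every solution satisfies $|\pa_tf|\le\nu e^{\nu T}f_I$ and $|\pa_tV|\le CW$. For $U\ge0$ it therefore lies in the weighted spaces used in \cite{BKW}.

\begin{theorem}[Uniqueness]\label{t:un}
Let Assumptions 1--4 hold and let $k$ be monotone. If $6\nu T_r\le1$, then \eqref{bmfg} has exactly one solution.
\end{theorem}
\begin{proof}
Take two solutions, with rates $a,\tilde a$ extended by zero for $t>T$. By Lemmas \ref{l:H} and \ref{l:shift}, $a(z,\cdot)$ is non-increasing and $\tilde a(z,t)\ge a(z,t+d)$, where $d\le2T_r\Gamma$. So
\[
\int_0^T(a-\tilde a)_+\md t\le\int_0^T\big(a(z,t)-a(z,t+d)\big)\md t\le\bar\alpha d.
\]
By symmetry $\int_0^T|a-\tilde a|\md t\le4\bar\alpha T_r\Gamma$ for every $z$. Since $T\le T_r$, \eqref{st2} gives
\[
\Gamma\le\big(4\nu T_re^{\nu T}+\nu T\big)\Gamma\le\big(\tfrac23e^{1/6}+\tfrac16\big)\Gamma\le0.96\,\Gamma.
\]
Hence $f=\tilde f$, and $V=\tilde V$ by Theorem \ref{t:hjb}.
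\end{proof}

\begin{theorem}[Infinite horizon]\label{t:inf}
Let Assumptions 1--4 hold, and let $\int U_+^pf_I\md z<\infty$ and $r>\nu/p$ for some $p\ge1$. Then \eqref{bmfg} has a solution on $[0,\infty)$, with the terminal condition replaced by
\begin{equation}\label{growth}
|V(z,t)|\le C\big(W(z)+e^{\nu t/p}\big).
\end{equation}
\end{theorem}
\begin{proof}
Let $(f_j,V_j)$ be a solution with horizon $j\in\mathbb N$. Put $u=1+U_+$, $P=\int u^pf_I$ and
\[
\Psi^\tau(z,t)=\big(u(z)^p+P(e^{\nu\tau}-e^{\nu t})\big)^{1/p},\qquad t\le\tau.
\]
By concavity, $0\le\Psi^\tau(y)-\Psi^\tau(z)\le\frac1p\Psi^\tau(z)^{1-p}u(y)^p$ for $y>z$. As $f_j\le e^{\nu t}f_I$, we get
\[
0\le\bar\alpha B[f_j,\Psi^\tau]\le-\pa_t\Psi^\tau.
\]
Therefore $\int_t^\infty e^{-r(\tau-t)}\Psi^\tau(z,t)\md\tau$ is a non-negative supersolution. It is at most $C(u+e^{\nu t/p})$, because $r>\nu/p$. Together with $V_j\ge-U_-/r$, Lemma \ref{l:cp} shows that \eqref{growth} holds for $V_j$ uniformly in $j$.

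For $T\le j$ let $V_j^T$ solve \eqref{hjb} with density $f_j$ and $V_j^T(\cdot,T)=0$. With the constant from \eqref{growth}, set
\[
\Xi=Ce^{-r(T-t)}\big(\Psi^T+U_-+e^{\nu T/p}\big).
\]
Since $B[f_j,U_-]\le0$, we have $-\pa_t\Xi+r\Xi\ge\bar\alpha B[f_j,\Xi]_+$. So adding $\Xi$ to a solution produces a supersolution, and Lemma \ref{l:cp} gives $|V_j-V_j^T|\le\Xi$ on $[0,T]$. For fixed $(z,t)$ this bound tends to zero as $T\to\infty$.

Pass to a subsequence with $f_j\rightharpoonup f$ on every bounded time interval. Each $V_j^T$ converges pointwise by Theorem \ref{t:hjb}, hence $V_j$ converges pointwise to some $V$. By \eqref{weak} the benefits and the rates converge pointwise. We pass to the limit in \eqref{hjb} by dominated convergence and in \eqref{bo} by \eqref{st1}.
\end{proof}

For the logarithmic utility and a datum with some finite positive moment, Theorem \ref{t:inf} applies to every $r>0$.

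\section{Multiple equilibria}\label{s:non}

In this section $\alpha(s)=\alpha_0s^n$ with $0<n<1$, and $\ve=n/(1-n)$. We consider two settings:
\begin{enumerate}[label=(\Roman*),nosep]
\item $k(y,z)=\mu e^{-\kappa|y-z|}$, and $U$ is one of the utilities \eqref{iso};
\item $k\equiv\mu$, and $U$ is to be chosen.
\end{enumerate}
We put $\chi=0$ in setting (I) and $\chi=1$ in setting (II). The product $rT$ is fixed, and $\Lambda=\alpha_0\mu T$ will be large.

The example consists of a large group of agents with low knowledge, a small middle group and a much smaller top group. If the top group is expected to grow quickly before time $T$, membership of the middle group is worth more. The lowest group then searches harder and the middle group grows. This in turn supplies the learners who make the top group grow. We first study three point masses and then pass to smooth densities.

\subsection{A model with three knowledge levels}

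\paragraph{Scaling:}
Rescale time by $T$ and, in setting (I), knowledge by a factor $\ell>0$. The latter changes the utilities \eqref{iso} only by a positive factor or an additive constant, which can be absorbed into $V$. We may thus assume that $T=1$, $r$ is fixed, $\alpha(s)=s^n$, and the kernel is $\Lambda e^{-\kappa\ell|y-z|}$ or $\Lambda$. Let
\[
(z_0,z_1,z_2)=(1,3,4),\qquad N_0=k(z_1,z_0),\qquad N_1=k(z_2,z_1),\qquad N_2=k(z_2,z_0).
\]
In setting (II) we work for now with $U(z)=\min(Kz,K+z-1)$, where $K>1$. In both settings the numbers $\Delta_i=U(z_{i+1})-U(z_i)$ and $\Delta=\Delta_0+\Delta_1$ do not depend on $\Lambda$ or $K$.

For $i=0,1$ put $A_i=A(z_i,\cdot)$, $h_i=h(z_i,\cdot)$ and $c_i=\big(n/(z_iU'(z_i-))\big)^\ve$. The optimality condition for $S$ and the concavity of $U$ give
\begin{equation}\label{Ai}
A_i(B)\le c_iB_+^\ve,\qquad A_i(B)=(1+o(1))\,c_iB_+^\ve\quad\text{as }c_iB_+^\ve\to0.
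\end{equation}
This is uniform in $K$, since $U'$ is constant on $(0,1)$ and on $(1,3)$ in setting (II). The constant $c_1$ does not depend on $K$.

With a number $\beta>0$ to be fixed in Lemma \ref{l:fold}, define $m$ and $q$ by
\begin{equation}\label{mq}
\ve c_0N_0^{1+\ve}m^\ve=1,\qquad\ve c_1N_1^{1+\ve}q^\ve m=\beta.
\end{equation}
In setting (I) choose $\ell$ such that $N_1=N_0^\gamma$ with $\gamma=3/(n(1-n))$. Then $N_0=\Lambda^{1/(2\gamma-1)}$ and $N_2=N_0^{2-\gamma}$. In setting (II) choose $K$ such that $m=\Lambda^{-1/(3+3\ve)}$; this $K$ tends to infinity with $\Lambda$. In both settings $N_2\le N_0$ and, as $\Lambda\to\infty$,
\begin{equation}\label{scal}
N_0\to\infty,\qquad m\to0,\qquad\frac{N_2}{N_0}\to\chi,\qquad N_1\asymp m^{-3-3\ve},\qquad(N_1q)^\ve\asymp m^{2+3\ve}.
\end{equation}
In particular $q=o(m^2)$ and $\ln(1/q)=O(\ln(1/m))$.

\paragraph{The equations:}
For masses $f_i$ at $z_i$ and differences $D_i=V(z_{i+1},\cdot)-V(z_i,\cdot)$, system \eqref{bmfg} becomes
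\begin{equation}\label{three}
\begin{aligned}
f_1'&=f_1(N_0a_0f_0-N_1a_1f_2),& f_2'&=f_2(N_2a_0f_0+N_1a_1f_1),\\
B_0&=N_0f_1D_0+N_2f_2(D_0+D_1),& B_1&=N_1f_2D_1,\\
D_0+D_1&=\Delta\,\omega(1-t)-\Sigma_0,& -D_1'+rD_1&=\Delta_1-h_1(B_1).
\end{aligned}
\end{equation}
Here $f_0=1-f_1-f_2$, $a_i=A_i(B_i)$, $D_1(1)=0$ and $\Sigma_0(t)=\int_t^1e^{-r(t'-t)}h_0(B_0)\md t'$. We use a parameter $\theta>0$ for the data and an observable $G$ for the outcome:
\[
f_1(0)=\theta m,\qquad f_2(0)=\theta^\chi q,\qquad g=f_1+f_2,\qquad G=g(1)/m.
\]
Both $f_2$ and $g$ are non-decreasing, and $g'=a_0f_0(N_0f_1+N_2f_2)$.

By Lemma \ref{l:H} we can write $h_1(B_1)=\lambda(t)D_1$ with $0\le\lambda\le N_1a_1f_2$. Thus, for $t\le t_1\le1$,
\begin{equation}\label{D1}
D_1(t)=\Delta_1\int_t^{t_1}e^{-\int_t^{t'}(r+\lambda)}\md t'+e^{-\int_t^{t_1}(r+\lambda)}D_1(t_1).
\end{equation}
Taking $t_1=1$ shows $0\le D_1\le\Delta_1$, and hence $D_0\le D_0+D_1\le\Delta$. So $B_0\le\Delta(N_0f_1+N_2f_2)\le\Delta N_0g$. By \eqref{Ai}, \eqref{mq} and $g'\le N_0a_0g$,
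\begin{equation}\label{apr}
\ve N_0a_0\le(\Delta g/m)^\ve,\qquad G^{-\ve}\ge(g(0)/m)^{-\ve}-\Delta^\ve.
\end{equation}

\subsection{The limit of frequent meetings}

For $\xi>0$ and $0\le u\le\tau\le1$ define
\begin{align*}
M(u,\tau)&=\int_0^u\big[\Delta\omega(1-\tau+v)-\Delta_1\omega(v)\big]^\ve\md v+\chi\int_0^{1-\tau}[\Delta\omega(v)]^\ve\md v,\qquad I(\tau)=M(\tau,\tau),\\
\Phi(\xi,\tau)&=\int_0^\tau\big(\xi+M(u,\tau)\big)^{-\chi-1/\ve}[\Delta_1\omega(u)]^\ve\md u.
\end{align*}
The function $M$ is non-increasing in $\tau$. So $\Phi$ is strictly increasing in $\tau$, and it is continuous. In the next lemma, $\tau$ is the time at which the top group starts its rapid growth.

\begin{lemma}\label{l:lim}
Consider solutions of \eqref{three} along a sequence $\Lambda\to\infty$, with $\theta\to\theta_\infty\in(0,\infty)$ and $G\to\xi^{-1/\ve}\in(0,\infty)$. Then there is $\tau\in[0,1]$ such that
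\[
\theta_\infty^{-\ve}=\xi+I(\tau),\qquad\beta\Phi(\xi,\tau)\le1,\qquad\beta\Phi(\xi,\tau)=1\ \text{ if }\tau<1.
\]
\end{lemma}
\begin{proof}
All error terms below are uniform in $t$. We have $g\le Cm$, so $f_0\to1$, and $N_0a_0\le C$ by \eqref{apr}. Moreover
\[
0\le\Sigma_0\le\int_0^1a_0(B_0)_+\md t\le\Delta\int_0^1\frac{g'}{f_0}\md t\to0.
\]

\emph{Step 1: the value functions.} Let $t_*$ be the first time at which $f_2=m^2$, with $t_*=1$ if there is none. Along a subsequence, $t_*\to\tau$. On $[0,t_*]$ we have $f_1\ge g(0)-m^2\ge cm$. Hence
\begin{equation}\label{small}
\int_0^{t_*}N_1a_1f_2\md t\le\int_0^{t_*}\frac{f_2'}{f_1}\md t\le Cm.
\end{equation}
Since $h_1'=A_1$ is non-decreasing, \eqref{Ai} provides a constant $b$ with $h_1(b)>\Delta_1$ for all $\Lambda$. If $D_1>b/(N_1m^2)$ at some time in $[t_*,1)$, then $D_1'>0$ from that time on, which contradicts $D_1(1)=0$. So $D_1\to0$ on $[t_*,1]$ by \eqref{scal}. Using \eqref{D1} with $t_1=t_*$ and \eqref{small}, we find on $[0,1]$
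\[
D_1\to\Delta_1\omega((\tau-t)_+),\qquad D_0\to D^\tau(t):=\Delta\omega(1-t)-\Delta_1\omega((\tau-t)_+)\ge0.
\]

\emph{Step 2: the middle group.} Let $x=(f_1+\chi f_2)/m$. This function is bounded, and on $[0,t_*]$ it satisfies $x=f_1/m+o(1)\ge c$. We have $B_0=N_0m(xD_0+o(1))$. In setting (I) this follows from $N_2/N_0\to0$, and in setting (II) from $f_2D_1=o(m)$. By \eqref{Ai} and \eqref{mq},
\[
\ve N_0a_0=(xD^\tau)^\ve+o(1).
\]
In setting (II), $x'=N_0a_0f_0x$ on $[0,1]$ and $x(1)=G$. Therefore $x(t)^{-\ve}=\xi+\int_t^1(D^\tau)^\ve+o(1)$.

In setting (I), the equation for $f_1$ and \eqref{small} give $x(t)^{-\ve}=x(t_*)^{-\ve}+\int_t^{t_*}(D^\tau)^\ve+o(1)$ for $t\le t_*$. We claim that $x(t_*)=G+o(1)$. For $t_*\le t\le1-1/N_1$, the bound $\lambda\le N_1$ and \eqref{D1} give $D_1\ge c/N_1$. Then $B_1\ge cm^2$, and
\[
N_1a_1f_2\ge cN_1m^{2+2\ve}\to\infty.
\]
As $N_0a_0\le C$, the equation for $f_1$ yields $\int_{t_*}^1f_1\md t=o(m)$. Since $g'\le Cf_1+CmN_2/N_0$, we get $g(1)-g(t_*)=o(m)$, which proves the claim.

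In both settings we conclude that
\[
x(t)^{-\ve}\to\xi+M(\tau-t,\tau)\qquad\text{for }t<\tau\text{ and for }t=0.
\]
At $t=0$ this is $\theta_\infty^{-\ve}=\xi+I(\tau)$. It also shows that
\[
J:=\int_0^{t_*}x^{1+\chi\ve}D_1^\ve\md t\to\Phi(\xi,\tau).
\]

\emph{Step 3: the top group.} Let $y=f_2/(qx^\chi)$. Then $y(0)\to1$ and
\[
y'/y=N_1a_1f_1+(1-\chi)N_2a_0f_0,
\]
where the last term is non-negative and $o(1)$. By \eqref{Ai} and \eqref{mq},
\[
-(y^{-\ve})'\le\beta x^{1+\chi\ve}D_1^\ve+o(1)\qquad\text{on }[0,t_*].
\]
If $\tau<1$, then $y(t_*)\ge cm^2/q\to\infty$, and integration gives $1\le\beta\Phi(\xi,\tau)$.

For the opposite inequality let $\eta\in(0,1)$. By \eqref{Ai} and monotonicity there is $b_\eta>0$ with $A_1(B)\ge(1-\eta)c_1\min(B,b_\eta)^\ve$ for all $B\ge0$. As $D_1\le\Delta_1$, this implies
\[
(1-\eta)c_1D_1^\ve\le a_1\big[(N_1f_2)^{-\ve}+C_\eta\big].
\]
Multiply by $\ve(N_1qx^\chi)^\ve N_1f_1$ and use $N_1a_1f_1\le y'/y$:
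\[
(1-\eta)\beta x^{\chi\ve}\frac{f_1}mD_1^\ve\le\ve\frac{y'}y\big[y^{-\ve}+C_\eta(N_1q)^\ve\big].
\]
Integration over $[0,t_*]$ gives $(1-\eta)\beta J\le y(0)^{-\ve}+C_\eta(N_1q)^\ve\ln(C/q)+o(1)$. By \eqref{scal} the right-hand side tends to $1$. Letting $\eta\to0$ we obtain $\beta\Phi(\xi,\tau)\le1$.
\end{proof}

For a suitable $\beta$, the limiting relation between $\theta$ and $G$ is not monotone.

\begin{lemma}\label{l:fold}
There are $\beta>0$, $0<\xi_1<\xi_2$ and $0<\tau_1<\tau_2=1$ such that
\[
\beta\Phi(\xi_1,\tau_1)=\beta\Phi(\xi_2,\tau_2)=1,\qquad\xi_1+I(\tau_1)>\xi_2+I(\tau_2).
\]
\end{lemma}
\begin{proof}
Let $d>0$ be small. Substituting $t=\tau-v$ and using $\omega'\ge e^{-r}$ on $[0,1]$, we find
\[
I(1-d)\ge\int_0^{1-d}\big[\Delta_0\omega(1-t)+\Delta_1e^{-r}d\big]^\ve\md t,\qquad I(1)=\int_0^1[\Delta_0\omega(1-t)]^\ve\md t.
\]
On $[0,\frac12]$ the first integrand exceeds the second by at least $cd$. The interval $[1-d,1]$ contributes $O(d^{1+\ve})$ to $I(1)$. So there is $\eta>0$ such that
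\begin{equation}\label{Igain}
I(1-d)\ge I(1)+3\eta d\qquad\text{for all small }d.
\end{equation}
Next, $\omega(d+v)\le\omega(v)+d$, $\omega(v)\asymp v$ and the mean value theorem give
\[
0\le M(u,1-d)-M(u,1)\le Cd(u+d)^\ve.
\]
Fix $u_0\in(0,\frac12)$ such that the right-hand side is at most $\eta d$ for $u,d\le u_0$.

We compare the integrands of $\Phi(\eta d,1-d)$ and $\Phi(3\eta d,1)$. On $[0,u_0]$ the first is the larger one, because $\eta d+M(u,1-d)\le2\eta d+M(u,1)$. For $u\le d^{1/(1+\ve)}$ we also have $M(u,1)\le Cd$, so there the difference is at least $cd^{-\chi-1/\ve}u^\ve$. On $[u_0,1]$ the function $M$ is bounded away from zero, and the two integrals differ by $O(d)$. Altogether
\[
\Phi(\eta d,1-d)-\Phi(3\eta d,1)\ge cd^{1-\chi-1/\ve}-Cd>0
\]
for small $d$. Fix such a $d$, and set $\xi_2=3\eta d$, $\tau_1=1-d$ and $\beta=1/\Phi(\xi_2,1)$. Then $\beta\Phi(\xi_2,\tau_1)<1<\beta\Phi(\eta d,\tau_1)$, so $\beta\Phi(\xi_1,\tau_1)=1$ for some $\xi_1\in(\eta d,\xi_2)$. By \eqref{Igain}, $\xi_1+I(\tau_1)>\xi_2+I(1)$.
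\end{proof}

We fix these numbers and put $G_i=\xi_i^{-1/\ve}$ and $\theta_i=(\xi_i+I(\tau_i))^{-1/\ve}$. Then $G_2<G_1$, whereas $\theta_1<\theta_2$. Choose $\theta_*\in(\theta_1,\theta_2)$ and $0<\theta_-<\theta_*<\theta_+$ with $\theta_-^{-\ve}>\xi_2+\Delta^\ve$ and $\theta_+>G_1$. In the $(\theta,G)$-plane define the closed set
\[
\mathcal Z=\{\theta=\theta_-,\,G\ge G_2\}\cup\{\theta\le\theta_*,\,G=G_2\}\cup\{\theta\ge\theta_*,\,G=G_1\}\cup\{\theta=\theta_+,\,G\le G_1\}.
\]

\begin{lemma}\label{l:Z}
There is $\Lambda_0$ such that for $\Lambda\ge\Lambda_0$ no solution of \eqref{three} with $\theta\in[\theta_-,\theta_+]$ has $(\theta,G)\in\mathcal Z$.
\end{lemma}
\begin{proof}
For large $\Lambda$ the first part of $\mathcal Z$ is excluded by \eqref{apr}, and the last part by $G\ge\theta$. Suppose that $G=G_i$ and $\theta\to\theta_\infty$ along a sequence $\Lambda\to\infty$. As $\Phi(\xi_i,\cdot)$ is strictly increasing, the time $\tau$ in Lemma \ref{l:lim} must be $\tau_i$. So $\theta_\infty=\theta_i$. Since $\theta_1<\theta_*<\theta_2$, this excludes the two remaining parts.
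\end{proof}

\subsection{Smooth initial densities}

We use the continuation principle of Leray and Schauder \cite{LS,Br} in the following form. Let $\K$ be a non-empty, closed, bounded and convex subset of a Banach space. Let $\mathcal T:[\theta_-,\theta_+]\times\K\to\K$ be continuous with relatively compact range. Then $\{(\theta,f):\mathcal T(\theta,f)=f\}$ contains a connected set that meets both $\{\theta=\theta_-\}$ and $\{\theta=\theta_+\}$.

\begin{theorem}[Non-uniqueness]\label{t:non}
Let $\alpha(s)=\alpha_0s^n$ with $0<n<1$, and let $rT=\varrho\ge0$.
\begin{enumerate}[label=\textup{(\Roman*)},nosep]
\item Let $k(y,z)=\mu e^{-\kappa|y-z|}$ with $\mu,\kappa>0$, and let $U$ be given by \eqref{iso}. If $\alpha_0\mu T\ge\Lambda_0(n,\varrho,\zeta)$, there is a probability density $f_I\in C_c^\infty(0,\infty)$ for which \eqref{bmfg} has at least three solutions.
\item Let $k\equiv\mu$. If $\alpha_0\mu T\ge\Lambda_0(n,\varrho)$, there are a non-negative utility $U\in C^\infty([0,\infty))$ with $U'>0>U''$ and a probability density $f_I\in C_c^\infty(0,\infty)$ for which \eqref{bmfg} has at least three solutions.
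\end{enumerate}
The three solutions have different densities at time $T$.
\end{theorem}
\begin{proof}
We work in the rescaled variables and fix $\Lambda\ge\Lambda_0$. Let $\psi\in C_c^\infty(-1,1)$ be a probability density. For $0<\sigma<\frac12$ put
\[
f_I^\theta(z)=\sum_{i=0}^2f_i(0)\,\sigma^{-1}\psi\Big(\frac{z-z_i}\sigma\Big),
\]
with the masses $f_i(0)$ that belong to $\theta$. In setting (I) let $U_\sigma=U$. In setting (II) let $U_\sigma$ be smooth and non-negative, with $U_\sigma'>0>U_\sigma''$ and $U_\sigma\to U$ locally uniformly on $[0,\infty)$. For a solution of \eqref{bmfg} with these data, set $G=m^{-1}\int_2^\infty f(z,1)\md z$.

\emph{Step 1: for small $\sigma$, no solution with $\theta\in[\theta_-,\theta_+]$ has $(\theta,G)\in\mathcal Z$.} Otherwise there are such solutions along a sequence $\sigma\to0$. By Lemma \ref{l:bo}, $f$ is supported in the intervals $J_i=[z_i-\sigma,z_i+\sigma]$. By Theorem \ref{t:hjb}, $V$ and $B$ are bounded there uniformly in $\sigma$. So the functions $f_i=\int_{J_i}f\md z$ and $V_i=V(z_i,\cdot)$ are uniformly Lipschitz, and we may assume that they converge uniformly.

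Let $\Omega(t)=\max_i\sup_{z\in J_i}|V(z,t)-V_i(t)|$. For $z\in J_i$,
\[
B(z,t)=\sum_{j>i}k(z_j,z_i)f_j(V_j-V_i)+O(\Omega(t)+\sigma).
\]
Denote by $H_\sigma,A_\sigma$ the functions that belong to $U_\sigma$. As in Lemma \ref{l:H}, $H_\sigma(z,B)\to H(z_i,B)$ and $A_\sigma(z,B)\to A(z_i,B)$, uniformly for $z\in J_i$ and bounded $B$. Equation \eqref{hjb} therefore gives $\Omega(t)\le C\int_t^1\Omega+o(1)$, so $\Omega\to0$ uniformly.

Now integrate \eqref{bo} over $J_i$. Meetings within $J_i$ cancel, and in the remaining terms the rates and the kernel converge uniformly. Hence the limits of $f_i$ and $V_{i+1}-V_i$ solve \eqref{three}. Since $\mathcal Z$ is closed, this contradicts Lemma \ref{l:Z}.

\emph{Step 2: continuation.} Fix such a small $\sigma$. Choose a bounded, compactly supported $f_*$ with $e^\nu f_I^\theta\le f_*$ for all $\theta\in[\theta_-,\theta_+]$. By Lemma \ref{l:F}, the continuation principle applies to $\mathcal T(\theta,f)=\F(f_I^\theta,f)$. The map $(\theta,f)\mapsto(\theta,G)$ is continuous, so we obtain a connected set $\mathcal C$ of pairs $(\theta,G)$ that come from solutions. It avoids $\mathcal Z$. In particular it contains a point with $\theta=\theta_-$, $G<G_2$ and a point with $\theta=\theta_+$, $G>G_1$.

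Each of the open sets
\[
\{\theta<\theta_*,\,G<G_2\},\qquad\{G<G_2\}\cup\{\theta>\theta_*,\,G<G_1\},\qquad\{\theta<\theta_*\}\cup\{G<G_1\}
\]
contains the first point but not the second. So $\mathcal C$ meets all three boundaries. Outside $\mathcal Z$ these boundaries consist of the points with $\theta=\theta_*$ and
\[
G<G_2,\qquad G_2<G<G_1,\qquad G>G_1,
\]
respectively. Thus the datum $f_I^{\theta_*}$ admits three solutions with different values of $G$.
\end{proof}

\begin{rem}
In setting (I) with $rT=\varrho>0$, Theorems \ref{t:un} and \ref{t:non} together locate the loss of uniqueness. The solution is unique for all admissible data if $\alpha_0\mu T\le\varrho/(6(e^\varrho-1))$, and it is not unique for some smooth datum if $\alpha_0\mu T\ge\Lambda_0$. For $r=0$ the first bound reads $\alpha_0\mu T\le1/6$. We have not tried to optimise either constant.
\end{rem}

\end{document}
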